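\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newcommand{\Algo}[1]{\textsc{#1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\exptd}{\mathbb{E}}
\newcommand{\arms}{\mathcal{A}}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\VS}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Identifying Essential Sets in Dueling Bandits with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a Copeland winner among $n$ arms can take order $n^2$ duels. We study its game-theoretic alternative, the essential (or bipartisan) set, and determine its identification cost when it is small, without assuming transitivity. Suppose it has at most $k$ elements, where $2\le k\le n^{1/4}$, and every duel has gap at least $\Delta$, where $\Delta\le1/2$. Then the minimax expected sample complexity at confidence $1-\delta$ is $(nk^2+nk\ln(1/\delta))/\Delta^2$, up to constants and logarithmic factors in the first term. Thus finding the set requires about $k$ times as many pairs as verifying it. In the same range, we show that computing an exact equilibrium of an $n\times n$ zero-sum game with at most $k$ essential strategies per player takes $\Omega(nk^2)$ and $O(nk^2\log n)$ payoff queries. This closes, up to one logarithm, the gap between the bounds $\Omega(nk)$ and $\widetilde O(nk^5)$ of Maiti, Boczar, Jamieson and Ratliff. Deterministic algorithms need $\Omega(n^{2-1/k})$ exact comparisons to find the essential set.
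\end{abstract}

\section{INTRODUCTION}

In the dueling bandits problem, a learner looks for the best of $n$ arms by observing noisy comparisons. A Condorcet winner, that is, an arm beating all others, can be found by comparing $O(n)$ pairs, but it need not exist. It is therefore natural to ask which notions of a winner always exist and can still be identified at a cost close to linear in $n$.

Bengs, Haddenhorst and H\"ullermeier \citep{BHH} examine Copeland winners in a model where a duel may also end in an indifference. They prove a worst-case lower bound of order $n^2$. They then avoid it by assuming that the preferences are transitive, which excludes the cycles that motivate Copeland winners.

This paper keeps their feedback model, drops transitivity, and changes the target to the \emph{essential set} \citep{DL}. Regard the table of wins, losses and indifferences as a symmetric zero-sum game. The essential set consists of the arms played in some optimal strategy. Without indifferences it is the bipartisan set \citep{LLL}. It is never empty, it is the Condorcet winner whenever there is one, and on the transitive instances of \citep{BHH} it equals the Copeland set.

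An essential set of size $k$ can be verified by comparing its members with all other arms, which involves at most $nk$ pairs. The question is whether it can also be found at that price. For zero-sum games with exact queries, the best previous bounds that we know of are $\Omega(nk)$ and $\widetilde O(nk^5)$ \citep{MBJR}. We show that the correct power of $k$ is two.

\paragraph{Outline and Contributions}
\begin{enumerate}
\item \textbf{Lower bounds (Section \ref{sec:lower}):} For $k\le n^{1/4}$, finding the essential set needs $\Omega(nk^2/(\Delta^2\ln k))$ duels at constant confidence. For $k$ above a constant, this holds even if the support of one optimal strategy is accepted as an answer. This is the main technical result.
\item \textbf{A near-optimal algorithm (Section \ref{sec:algorithm}):} The algorithm \Algo{RASEL} matches the lower bounds up to logarithms, and matches the term in $\ln(1/\delta)$ up to a constant. It is given neither $k$ nor $\Delta$.
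\item \textbf{Equilibria of matrix games (Section \ref{sec:exact}):} We determine the query complexity of zero-sum games with few essential strategies up to a factor $O(\log n)$. We also show that, with exact comparisons, a near-linear cost is impossible without randomization.
\end{enumerate}

\section{PROBLEM FORMULATION}

Let $\arms=\{1,\dots,n\}$ with $n\ge2$. A duel of $i$ and $j$ returns $i\succ j$, $i\cong j$ or $i\prec j$, independently of the past and according to an unknown distribution $P^{(i,j)}$. An instance is a family $\bP=(P^{(i,j)})_{i<j}$. The \emph{gap} of a pair is the difference between its two largest outcome probabilities. All gaps are assumed positive.

Set $S_{ij}=1$, $0$ or $-1$ according as the mode of $P^{(i,j)}$ is $i\succ j$, $i\cong j$ or $i\prec j$, and set $S_{ii}=0$. The matrix $S$ is skew-symmetric. We say that $i$ \emph{beats} $j$ if $S_{ij}=1$.

A \emph{lottery} is a probability vector $p$ on $\arms$. It is \emph{maximal} if $p^\top S\ge0$ coordinatewise. The \emph{essential set} $\ES=\ES(S)$ is the union of the supports of all maximal lotteries. We use Tucker's theorem \citep{Tucker}: for every real skew-symmetric matrix $S$, there is a lottery $p$ with $p^\top S\ge0$ and $p_j+(p^\top S)_j>0$ for all $j$.

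For maximal $p$ and $q$, we have $0\le p^\top Sq=-q^\top Sp\le0$. Hence $(p^\top S)_j=0$ for every maximal $p$ and every $j\in\ES$. Together with Tucker's theorem, this gives
\begin{equation}\label{eq:char}
K=\ES\quad\Longleftrightarrow\quad
\begin{array}{l}
\text{some maximal lottery $p$ has support exactly $K$}\\
\text{and satisfies $(p^\top S)_j>0$ for all $j\notin K$.}
\end{array}
\end{equation}

Let $\mathcal P(n,k,\Delta)$ be the class of instances with $|\ES|\le k$ and all gaps at least $\Delta$. A learner chooses duels adaptively, may randomize, and returns a set after $\tau$ duels. It is \emph{$\delta$-correct} on a class if, on each instance of the class, it stops almost surely and returns $\ES$ with probability at least $1-\delta$. Throughout, $0<\delta\le1/4$. The case $\Delta=1$ corresponds to exact comparisons.

A small essential set does not make Copeland winners easy to find. Take three mutually indifferent arms, each beating its own third of the remaining arms. Split the remaining arms into an upper and a lower half, and let every upper arm beat every lower arm. Make all other pairs indifferent, except for one hidden win inside the upper half. The three arms form $\ES$. For large $n$, the hidden win determines the unique Copeland winner, and locating it takes $\Omega(n^2)$ comparisons.

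\subsection{RELATED WORK}

\textbf{Dueling bandits.} For Condorcet winners, Karnin \citep{Karnin} separates the search for a candidate from its verification. Saad, Thuot and Verzelen \citep{STV} analyze the trade-off between these two costs. Tournament solutions as targets for regret minimization appear in \citep{RRA}. The von Neumann winner \citep{Dudik} is the analogue of a maximal lottery for numerical margins, and regret bounds exploiting its sparsity are given in \citep{BKSZ}. Like the Copeland set, our target depends only on the modes.

\textbf{Exact queries.} Without a bound on the support, quadratically many queries are needed for the bipartisan set \citep{MD} and for equilibria of zero-sum games \citep{FS}. Strict saddle points, the case $k=1$, need only $O(n)$ queries \citep{Bienstock}. The closest work is by Maiti, Boczar, Jamieson and Ratliff \citep{MBJR}. They find all equilibria with $O(nk^5\operatorname{polylog}(n/\delta))$ queries and prove a lower bound of $\Omega(nk)$.

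\textbf{Borrowed ideas.} Treating candidate supports as the objects to be compared follows \citep{MBJR}. Elimination by a random pivot is classical, and our handling of $\delta$ follows \citep{Karnin}. We use the symmetrization of Gale, Kuhn and Tucker \citep{GKT} and the change of measure of \citep{KCG}. Our deterministic adversary is a variant of those in \citep{SSW,AFHN}.

\subsection{LOWER BOUNDS}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $k_0$ such that the following holds for every learner that is $\delta$-correct on $\mathcal P(n,k,\Delta)$.
\begin{itemize}
\item[(i)] If $k_0\le k\le n^{1/4}$ and $0<\Delta\le1$, then some instance of the class satisfies
\[
\prob\Big(\tau>\frac{c\,nk^2}{\Delta^2\ln k}\Big)\ge\frac38 .
\]
This remains true if the support of any maximal lottery counts as a correct answer.
\item[(ii)] If $2\le k\le n/2$ and $0<\Delta\le1/2$, then some instance of the class satisfies
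\[
\exptd[\tau]\ge\frac{nk}{36\Delta^2}\ln\frac1{2.4\delta}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The instances for (i) have about $k/\ln k$ \emph{levels}, each containing a block of about $k$ arms. Exactly one block is essential. Each level is decided by two hidden arms, which can only be located by searching about $nk$ pairs. The learner must therefore repeat this search for a constant fraction of the levels.

Two difficulties shape the construction. First, the hidden wins against one arm of a block must suffice to exclude the whole block, without making many further arms essential. We spread their effect along a binary tree, using $O(\ln k)$ arms per level. Second, the essential arms must be linked to each other in the matrix, so finding one could lead to the rest. We hide each link among about $k^2/\ln k$ otherwise identical copies of an arm.

\section{LEARNING ALGORITHM}\label{sec:algorithm}

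The algorithm treats each small set of arms as a contestant. Under a suitable rule for comparing sets, $\ES$ is a Condorcet winner among the contestants. Moreover, testing the pairs that meet one set $K$ evaluates every contestant against $K$ at once.

\subsection{MODE IDENTIFICATION}

Entries of $S$ are obtained from a standard sequential test $\Algo{Mode}(i,j,\eta)$. In stage $r=1,2,\dots$, it performs $2^r$ fresh duels of $i$ and $j$. It returns the most frequent outcome of the stage if that outcome's frequency exceeds both others by more than $2\varepsilon_r$, where
\[
\varepsilon_r=\sqrt{2^{-r-1}\ln(12r^2/\eta)} .
\]

\begin{lemma}\label{lem:mode}
For $\eta\le1/2$ and a pair with gap at least $\Delta$, the test errs with probability at most $\eta$. Its expected number of duels is $O\big(\Delta^{-2}(\ln(1/\eta)+\ln\ln(3/\Delta))\big)$.
\end{lemma}

\subsection{RASEL}

For nonempty $K,K'\subseteq\arms$, say that $K$ \emph{withstands} $K'$ if some lottery $p$ with support exactly $K$ satisfies
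\[
(p^\top S)_j\ge0\quad(j\in K'\cap K),\qquad
(p^\top S)_j>0\quad(j\in K'\setminus K).
\]
This condition involves only pairs that meet $K'$. By \eqref{eq:char}, $\ES$ withstands every set, and it is the only set that withstands $\arms$.

\begin{lemma}\label{lem:anti}
Two distinct sets cannot withstand each other.
\end{lemma}

Consequently, a random contestant eliminates at least half of the others on average. Algorithm \ref{alg} (RAndom Set ELimination) combines this observation with a doubling guess $\kappa$ for $|\ES|$ and a separate verification.

\begin{algorithm}[ht]
\caption{\Algo{RASEL}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} arms $\arms$, error probability $\delta$
\FOR{$e=0,1,2,\dots$}
\STATE Discard all earlier test results and set $\kappa\leftarrow\min\{2^e,n\}$
\STATE $\VS\leftarrow\{K\subseteq\arms:1\le|K|\le\kappa\}$
\FOR{$\lceil\kappa\log_2(n+1)\rceil+5$ rounds, or until $\VS=\emptyset$}
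\STATE Draw $K'$ uniformly from $\VS$
\STATE Run $\Algo{Mode}(i,j,1/(16n^2))$ on every untested pair meeting $K'$
\STATE Keep in $\VS$ only the sets that withstand $K'$ according to the results
\ENDFOR
\IF{$\VS$ consists of a single set $K$}
\STATE Run $\Algo{Mode}(i,j,\delta/(2^{e+1}n^2))$ afresh on every pair meeting $K$
\STATE \textbf{return} $K$ if it withstands $\arms$ according to these results
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\Algo{RASEL} is $\delta$-correct on every instance with positive gaps. For all $k$ and $\Delta$, on $\mathcal P(n,k,\Delta)$ it satisfies
\[
\exptd[\tau]=O\left(\frac{nk^2\ln n\,\big(\ln n+\ln\ln(3/\Delta)\big)+nk\ln(1/\delta)}{\Delta^2}\right).
\]
\end{theorem}

The proofs are in Appendix \ref{app:upper}. Theorems \ref{thm:lower} and \ref{thm:upper} give the rate stated in the abstract. For $k<k_0$, part (ii) of the lower bound suffices. The verification determines the rows of $S$ indexed by $\ES$, so the learner also obtains the set of all maximal lotteries.

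\section{EXACT COMPARISONS}\label{sec:exact}

Consider a zero-sum game $A\in\mathbb R^{n\times n}$, where a query reveals one entry. A row or column is \emph{essential} if it has positive probability in some equilibrium.

\begin{theorem}\label{thm:games}
Consider games with at most $k$ essential rows and at most $k$ essential columns.
\begin{itemize}
\item[(i)] There is a randomized algorithm that, without knowing $k$, computes the set of all equilibria with no error and with $O(nk^2\log n)$ expected queries.
\item[(ii)] For $k_0\le k\le n^{1/4}$, every algorithm that finds one exact equilibrium with probability at least $3/4$ needs $\Omega(nk^2)$ expected queries on some such game.
\end{itemize}
\end{theorem}

Without randomization, the cost of finding the essential set is already quadratic for $k\ge\log_2n$.

\begin{theorem}\label{thm:det}
Let $n\ge8$ and $1\le k\le n/4$. A deterministic learner that finds $\ES$ on every instance of $\mathcal P(n,k,1)$ needs at least $\frac n4\lfloor n^{1-1/k}/4\rfloor$ comparisons in the worst case.
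\end{theorem}

Both theorems are proved in Appendix \ref{app:exact}.

\section{CONCLUSION}

A small essential set can be identified at a cost nearly linear in the number of arms, however intransitive the remaining preferences are. Its size enters quadratically in the cost of the search and linearly in the cost of confidence.

Several questions remain open. The bounds differ by logarithms, and they match only for $k\le n^{1/4}$. Our hard instances use indifferences, and we do not know whether $\widetilde O(nk)$ comparisons suffice for strict tournaments. Finally, \Algo{RASEL} enumerates candidate sets, so it is efficient in samples but not in computation when $k$ is large.

\appendix

\section{List of Symbols}

\begin{tabular}{ll}
\hline
$[m]$ & the set $\{1,\dots,m\}$\\
$S$, $\ES$ & matrix of modes and its essential set\\
$k$, $\Delta$ & upper bound on $|\ES|$, lower bound on the gaps\\
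$\tau$, $\delta$ & number of duels, error probability\\
$\VS$ & candidate sets maintained by \Algo{RASEL}\\
$b$, $2^L$, $M$ & number of levels, block size and number of copies in Appendix \ref{app:lower}\\
$z|s$ & the first $\min\{s,L\}$ bits of $z\in\{0,1\}^L$\\
\hline
\end{tabular}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We turn a skew-symmetric matrix $S$ with entries in $\{-1,0,1\}$ into an instance as follows. For each pair, the outcome prescribed by $S$ has probability $(1+2\Delta)/3$, and the other two have probability $(1-\Delta)/3$. All gaps equal $\Delta$. For $\Delta\le1/2$, two different distributions of this form have Kullback--Leibler divergence
\begin{equation}\label{eq:kl}
\Delta\ln\frac{1+2\Delta}{1-\Delta}\le\frac{3\Delta^2}{1-\Delta}\le6\Delta^2 .
\end{equation}

\begin{lemma}\label{lem:tv}
Consider a learner making a bounded number of duels. Let $N$ count its duels on pairs where $S$ and $S'$ differ. For every $\Delta\in(0,1]$, the laws of its transcript under $S$ and $S'$ have total variation distance at most $2\Delta\sqrt{\exptd_S[N]}$.
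\end{lemma}
\begin{proof}
For $\Delta\le1/2$, the chain rule and \eqref{eq:kl} bound the divergence of the two laws by $6\Delta^2\exptd_S[N]$. Now apply Pinsker's inequality. For $\Delta>1/2$, couple the runs until the first duel counted by $N$. The distance is then at most $\prob_S(N\ge1)\le\sqrt{\exptd_S[N]}$.
\end{proof}

\subsection{The construction}

Choose an integer $L$ with $k/4<2^L\le k/2$, and put
\[
b=\Big\lfloor\frac{k}{8(L+2)}\Big\rfloor,\qquad M=b\,2^L .
\]
Take $k_0$ large enough that $L\ge2$ and $b\ge16$. Then $M=\Theta(k^2/\ln k)$ and $M\le k^2/64$.

The arms are divided into \emph{rows}, \emph{columns} and one \emph{apex}. Rows are mutually indifferent, and so are columns. Every column beats the apex, and the apex beats every row. Between a row $r$ and a column $c$, we set $S_{rc}=A_{rc}$ for a matrix $A$ defined below.

Each level $i\in[b]$ contains the following arms:
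\begin{itemize}
\item \emph{block columns} $c_{i,z}$ for $z\in\{0,1\}^L$;
\item \emph{mark columns} $m_{i,s,u,a}$ for $s\in[L+2]$, $u\in\{0,1\}^{\min\{s,L\}}$ and $a\in[M]$;
\item \emph{transfer rows} $t_{i,u}$ for binary strings $u$ with $1\le|u|\le L$;
\item \emph{base rows} $g_{i,s}$ for $s\in[L+2]$.
\end{itemize}
With the apex, these are at most $4M^2+4M+1\le9M^2\le n/2$ arms. All remaining arms are \emph{candidate rows}. We split them as evenly as possible into pools $O_1$ and $O_2$. For $k_0$ large, each pool has at least $n/5+b$ members.

Initially, the only nonzero entries of $A$ are the following. Write $\bar u$ for $u$ with its last bit flipped.
\begin{itemize}
\item Row $t_{i,u}$ has $-1$ on the columns $c_{i,z}$ with $z$ extending $u$, and $+1$ on those with $z$ extending $\bar u$. It also has $+1$ on $m_{i,|u|,u,a}$ for all $a$.
\item Row $g_{i,s}$ has $+1$ on $m_{i,s,u,a}$ for all $u$ and $a$.
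\end{itemize}

The hidden parameters are strings $z_i\in\{0,1\}^L$, pairwise distinct rows $h_{i,e}\in O_e$, and indices $a_{i,s}\in[M]$, for $i\in[b]$, $e\in\{1,2\}$ and $s\in[L+2]$. Call the $b(L+2)$ columns
\[
m^*_{i,s}=m_{i,\,s,\,z_i|s,\,a_{i,s}}
\]
\emph{special}. We use two operations.
\begin{itemize}
\item \emph{Planting} level $i$ gives row $h_{i,e}$, for $e=1,2$, the entry $+1$ on $c_{i,z_i}$ and on $m_{i,L+e,z_i,a}$ for all $a$.
\item \emph{Activating} level $i$ overwrites with $-1$ the entries of $h_{i,1}$ and $h_{i,2}$ on the special columns of \emph{all} levels.
\end{itemize}
Let $S^0$ be the matrix with every level planted and none activated. Let $S^{-i}$ have every level except $i$ planted and none activated. Let $S^{+i}$ be obtained from $S^0$ by activating level $i$. Only the matrices $S^{+i}$ need to have small essential sets.

\begin{lemma}\label{lem:structure}
For every $j\in[b]$ and all hidden parameters, $|\ES(S^{+j})|\le k$. The support of every maximal lottery of $S^{+j}$ contains a block column of level $j$ and no block column of another level.
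\end{lemma}
\begin{proof}
We construct nonnegative weights $x$ on the rows and $y$ on the columns. Unspecified weights are zero. Put $v=2^{2-L}$, $\alpha_j=2$, and $\alpha_i=3$ for $i\ne j$.

\emph{Row weights.} Set
\[
x(h_{i,1})=x(h_{i,2})=\alpha_i,\qquad x(t_{i,z_i|s})=\alpha_i2^{s-L}\quad(s\in[L]).
\]
On $c_{i,z_i}$, the vector $x^\top A$ equals
\[
2\alpha_i-\alpha_i\sum_{s=1}^L2^{s-L}=\alpha_i2^{1-L}.
\]
If $z$ first differs from $z_i$ at bit $s$, then on $c_{i,z}$ it equals
\[
\alpha_i2^{s-L}-\alpha_i\sum_{s'=1}^{s-1}2^{s'-L}=\alpha_i2^{1-L}.
\]
Thus it equals $v$ on block $j$ and $3v/2$ on all other blocks.

On a special column, the two activated rows contribute $-4$. At most one other row weighted so far contributes, and its contribution is at most $3$. Choose $x(g_{i,s})$ so that the total on $m^*_{i,s}$ is exactly $v$. Then $x(g_{i,s})\ge v+1$, and the block columns are unaffected. A mark column that is not special has no negative entries, so its total is at least $v+1$.

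\emph{Column weights.} Give weight $1$ to each special column, and weight $b(L+2)+1$ to each block column of level $j$. We compute $Ay$.
\begin{itemize}
\item Each base row gets $1$.
\item A transfer row sums to zero on every block. Hence $t_{i,u}$ gets $1$ if $u$ is a prefix of $z_i$, and $0$ otherwise.
\item Row $h_{i,e}$ with $i\ne j$ gets $1$, from $m^*_{i,L+e}$.
\item Row $h_{j,e}$ gets $b(L+2)+1-b(L+2)=1$.
\item Every other candidate gets $0$.
\end{itemize}
We have shown that
\begin{equation}\label{eq:slack}
\begin{aligned}
x^\top A&\ge v,&&\text{with equality exactly on }\operatorname{supp}y,\\
Ay&\le1,&&\text{with equality exactly on }\operatorname{supp}x.
\end{aligned}
\end{equation}
In particular, $v\|y\|_1=x^\top Ay=\|x\|_1$.

\emph{The essential set.} Let $p$ have weights $x$ on the rows, $vy$ on the columns, and $v$ on the apex. Then $p^\top S^{+j}$ equals $v(1-Ay)$ on the rows, $x^\top A-v$ on the columns, and $v\|y\|_1-\|x\|_1=0$ at the apex. After normalizing $p$, \eqref{eq:char} and \eqref{eq:slack} give $\ES=\operatorname{supp}p$. Its size is $3b(L+2)+2^L+1\le k$, and it meets no block other than block $j$.

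Finally, suppose a maximal lottery $q$ gives no weight to $c_{j,z_j}$. It is supported in $\ES$, and $q^\top S^{+j}$ vanishes on $\ES$. We use these equations in turn.
\begin{itemize}
\item The equation at $h_{j,1}$ says that the apex and the special columns have total weight zero.
\item Summing the equations over block $j$ then gives $q(h_{j,1})+q(h_{j,2})=0$.
\item The equations at the special columns now force all other essential rows to have weight zero.
\item The equation at the apex says that the columns have the same total weight as the rows.
\end{itemize}
Hence $q=0$, a contradiction.
\end{proof}

\subsection{Proof of part (i)}

Draw the hidden parameters uniformly at random. Probabilities below include this draw. If the learner is undefined on some observation sequence, extend it arbitrarily. Put
\[
T=10^{-5}\,nM/\Delta^2,\qquad T'=16T/b .
\]
A \emph{level-$i$ duel} is a duel between a candidate row and a column of level $i$. The learner \emph{names} $i$ if its output meets block $i$ and no other block. Let $G_i$ be the event that, within its first $\lfloor T\rfloor$ duels, the learner either requests more than $T'$ level-$i$ duels, or stops and names $i$.

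In any run, at most $T/T'+1=b/16+1\le b/8$ of the events $G_i$ occur. We can therefore fix $i$ with
\begin{equation}\label{eq:ref}
\prob_{S^0}(G_i)\le1/8 .
\end{equation}
Halt the learner after $\lfloor T\rfloor$ duels, or when it requests a level-$i$ duel beyond the first $\lfloor T'\rfloor$, whichever happens first. In the latter case, the request is recorded but not carried out. The halted transcript determines whether $G_i$ occurs.

Condition on $z_j,h_{j,1},h_{j,2}$ for all $j\ne i$. This fixes $S^{-i}$. The run on $S^{-i}$ is independent of the remaining hidden parameters. Those parameters are independent and uniform, and each $h_{i,e}$ has at least $n/5$ possible values. Consequently:
\begin{itemize}
\item Planting level $i$ changes only pairs whose duels are level-$i$ duels, and changes each such pair with probability at most $5/(n2^L)$.
\item Activating level $i$ changes any given pair with probability at most $5/(nM)$, since both the row and the copy index must match.
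\end{itemize}
On $S^{-i}$, the expected number of duels of the halted learner on pairs changed by either operation is thus at most
\[
\frac{5T'}{n2^L}+\frac{5T}{nM}=\frac{85T}{nM}.
\]
Apply Lemma \ref{lem:tv} for each value of the hidden parameters, and average using Jensen's inequality. Both $\prob_{S^0}(G_i)$ and $\prob_{S^{+i}}(G_i)$ then differ from $\prob_{S^{-i}}(G_i)$ by at most $2\sqrt{85\cdot10^{-5}}<1/8$. With \eqref{eq:ref}, we obtain $\prob_{S^{+i}}(G_i)\le3/8$.

By Lemma \ref{lem:structure}, every $S^{+i}$ gives an instance of $\mathcal P(n,k,\Delta)$. A correct answer names $i$, under either notion of correctness. If the learner is correct and $\tau\le T$, then $G_i$ occurs. Therefore
\[
\prob_{S^{+i}}(\tau\le T)\le3/8+\delta\le5/8 .
\]
Some value of the hidden parameters satisfies the same bound. Since $M=\Theta(k^2/\ln k)$, this proves (i). \qed

\subsection{Proof of part (ii)}

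Let $r$ be the largest odd integer with $r\le k-1$, so that $r\ge k/3$. Let the \emph{core} $[r]$ form a directed cycle, or a single arm if $r=1$. Let arm $1$ beat every arm outside the core. All other pairs are indifferent.

A maximal lottery supported in the core must be uniform. Indeed, for $r\ge3$ it satisfies $p_{j-1}\ge p_{j+1}$ cyclically, and $r$ is odd. By \eqref{eq:char}, the uniform lottery shows that $\ES=[r]$.

Fix $j\in[r]$ and $o\notin[r]$, and decrease $S_{jo}$ by one, preserving skew-symmetry. The uniform lottery on the core remains maximal. Its payoff is now zero against $o$ and still positive against all other outside arms. Hence the new essential set lies between $[r]$ and $[r]\cup\{o\}$. It is not $[r]$, by \eqref{eq:char} and the uniqueness just noted. The modified instance therefore belongs to $\mathcal P(n,k,\Delta)$ and has a different answer.

We use Lemma 1 and inequality (3) of \citep{KCG}. For a $\delta$-correct learner and two instances with different answers, they state that the sum over pairs of the expected number of duels times the divergence is at least $\ln(1/(2.4\delta))$. By \eqref{eq:kl}, the original instance requires at least $\ln(1/(2.4\delta))/(6\Delta^2)$ expected duels of $j$ and $o$. Sum over the $r(n-r)\ge nk/6$ such pairs. \qed

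\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:mode}]
By Hoeffding's inequality, all three frequencies in stage $r$ are within $\varepsilon_r$ of their means, except with probability $\eta/(2r^2)$. In that case the stage cannot return a wrong outcome, and it stops if $4\varepsilon_r<\Delta$. Summing over $r$ bounds the error probability by $\eta$.

Let $r_0\ge2$ be the first stage from which $4\varepsilon_r<\Delta$ always holds. Then $2^{r_0}$ is of the claimed order. Each stage $r\ge r_0$ fails to stop with probability at most $1/8$, while the cost doubles from stage to stage. The expected cost is thus $O(2^{r_0})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
Suppose $K$ and $K'$ withstand each other, with lotteries $p$ and $q$. Then $p^\top Sq\ge0$, strictly unless $K'\subseteq K$. Likewise $q^\top Sp\ge0$, strictly unless $K\subseteq K'$. The two quantities sum to zero, so $K=K'$.
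\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call one iteration of the outer loop an epoch. The verification in epoch $e$ contains a wrong test with probability at most $\delta/2^{e+2}$. If all verification tests are right, only $\ES$ can be returned, by \eqref{eq:char}. The probability of a wrong output is therefore at most $\delta$.

Consider an epoch with $\kappa\ge|\ES|$, and first suppose that the entries of $S$ are known exactly. The set $\ES$ is never removed. If $|\VS|=N$, then by Lemma \ref{lem:anti} there are at most $\binom N2$ ordered pairs of distinct sets in $\VS$ in which the first withstands the second. The size $N'$ after one round thus satisfies
\[
\exptd[N'-1\mid\VS]\le(N-1)/2 .
\]
Initially $N\le(n+1)^\kappa$. By Markov's inequality, the rounds end with $\VS=\{\ES\}$ except with probability $1/32$.

With noisy feedback, the search tests each pair at most once. It can therefore be coupled to agree with the exact search except with probability $\binom n2/(16n^2)\le1/32$. The verification fails with probability at most $\delta/4\le1/16$. Hence, given the past, the epoch stops with probability at least $7/8$.

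With $e_0=\lceil\log_2k\rceil$, epoch $e_0+j$ is reached with probability at most $8^{-j}$. In particular, the algorithm stops almost surely.

Put $\Lambda=\ln n+\ln\ln(3/\Delta)$. Epoch $e$ performs $O(n4^e\ln n)$ search tests and at most $n2^e$ verification tests. By Lemma \ref{lem:mode} and $e2^e\le4^e$, its expected cost, given that it is reached, is
\[
O\big(\Delta^{-2}(n4^e\Lambda\ln n+n2^e\ln(1/\delta))\big).
\]
Weighting by the probabilities of reaching the epochs gives geometric sums, each dominated by its term at $e_0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:games} and \ref{thm:det}}\label{app:exact}

\begin{proof}[Proof of Theorem \ref{thm:games}]
(i) Let the row player maximize. The contestants are now pairs $(I,J)$ of nonempty sets of at most $\kappa$ rows and at most $\kappa$ columns. Say that $(I,J)$ withstands $(I',J')$ if there are a real $v$ and probability vectors $x,y$ with supports exactly $I,J$ such that
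\begin{align*}
(x^\top A)_j&\ge v\quad\text{for }j\in J',\text{ strictly if }j\notin J,\\
(Ay)_i&\le v\quad\text{for }i\in I',\text{ strictly if }i\notin I.
\end{align*}
This depends only on the rows $I'$ and the columns $J'$. If two contestants withstand each other, their witnesses satisfy
\[
v\le x^\top Ay'\le v'\le x'^\top Ay\le v .
\]
Equality throughout forces $(I,J)=(I',J')$.

By strict complementarity \citep{GT}, every matrix game has an equilibrium that uses all essential strategies and against which every other strategy is strictly suboptimal. Thus the pair of essential sets withstands every pair. It is the only pair that withstands $([n],[n])$, since any such pair also withstands the pair of essential sets.

Run Algorithm \ref{alg} on these contestants, with exact queries and twice as many rounds. There are at most $(n+1)^{2\kappa}$ contestants, and each round or verification costs at most $2n\kappa$ queries. The proof of Theorem \ref{thm:upper} gives $O(nk^2\log n)$ expected queries and no error. The essential rows and columns, which have then been read completely, determine the value and all equilibria.

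(ii) Use the matrix $A$ of Appendix \ref{app:lower} with one simplification. Keep only the transfer rows with $|u|=L$, and the base rows and mark columns with $s\in\{L,L+1,L+2\}$. On the block column $c_{i,z}$, give $t_{i,u}$ the entry $2^{1-L}-2$ if $z=u$, and $2^{1-L}$ otherwise.

Each transfer row still sums to zero on its block. The weight $x(t_{i,z_i})=\alpha_i$ still makes $x^\top A$ equal to $\alpha_i2^{1-L}$ on block $i$. Hence \eqref{eq:slack} holds by the same calculation, with $3b$ special columns in place of $b(L+2)$. The supports of $x$ and $y$ have $9b+2^L$ elements in total. We may therefore take $b=\lfloor k/24\rfloor$, which gives $M=b2^L=\Theta(k^2)$ and $9M^2\le n/2$.

Pad the matrix to size $n\times n$, first with zero rows and then with all-one columns. This preserves \eqref{eq:slack}. The essential strategies are thus the supports of $x$ and $y$, and the value is $v/\|x\|_1>0$.

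If level $j$ is activated, every optimal column strategy gives the essential row $h_{j,1}$ this positive value. It must therefore use $c_{j,z_j}$, the only essential column on which that row is positive. So every equilibrium names $j$. The proof of Theorem \ref{thm:lower}(i) with $\Delta=1$ uses only which entries are changed, and not their values. It gives $\Omega(nM)=\Omega(nk^2)$ expected queries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Put $d=\lfloor n^{1-1/k}/4\rfloor$. We may assume that $d\ge1$ and that no pair is compared twice. Call an arm \emph{heavy} once it has taken part in $d$ comparisons, and \emph{light} before that. If exactly one arm of a requested pair is heavy, let it lose. Otherwise answer with an indifference.

Suppose the learner stops after fewer than $nd/4$ comparisons. Then the set $U$ of arms that are still light has size $m>n/2$. No member of $U$ has lost, and each arm has been declared indifferent to at most $d$ members of $U$.

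Call a $k$-subset $K$ of $U$ \emph{blocked} if some arm outside $K$ has been declared indifferent to all its members. The fraction of blocked subsets is at most
\[
n\binom dk\Big/\binom mk\le n(d/m)^k\le2^{-k}.
\]
Since $\binom mk\ge4$, at least two subsets are not blocked.

For any such $K$, complete the relation by letting members of $K$ win all their uncompared pairs against arms outside $K$. Make all other uncompared pairs indifferent. The uniform lottery on $K$ then has payoff zero on $K$ and positive payoff elsewhere, so $\ES=K$ by \eqref{eq:char}. Two instances of $\mathcal P(n,k,1)$ with different essential sets therefore agree with all the answers, and the learner is wrong on one of them.
\end{proof}

\end{document}
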